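# Verified Stochastic Variational Inference without Dominated Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic variational inference fits a guide program to the posterior of a model program by following random estimates of a gradient. These estimates are correct when certain integrals are finite and commute with differentiation. Lee, Yu, Rival and Yang derived these requirements from a growth condition on the model and a differentiability condition on the guide, by constructing dominating functions over several pages. We prove their theorem in about a page. In the natural parameters of the guide, the objective is assembled from finitely many convex functions, and each of these can be differentiated by squeezing it between two tangent inequalities. No dominating function or convergence theorem is needed. We also correct one clause of the original result, which passes from separate to joint continuous differentiability.

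## 1 Introduction

A probabilistic program describes a statistical model, and an inference engine answers questions about the model's posterior. Engines based on stochastic variational inference (SVI) take a second, parameterised program, called a guide, and tune it to minimise a KL divergence. A basic tool for this is the score estimator of the gradient [Williams 1992; Ranganath et al. 2014]. Its derivation exchanges a derivative with an integral, and there are short programs for which the exchange is invalid.

Lee et al. [2020] isolated six requirements, R1–R6, that make the estimator unbiased (their Theorem 5.1). The hard ones are R3–R6, which concern integrals. The main mathematical result of their paper is that these follow from conditions that a static analysis can check (their Theorems 6.1, 6.3 and 6.7).

Their proof differentiates the integrand in the guide's parameter and bounds the result uniformly over an interval. It uses:

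- two versions of the rule for differentiating under an integral;
- the extreme value theorem;
- a lemma that bounds a moving normal density by a fixed one;
- closure properties of exponential bounds, one proved by induction over polynomials.

Integrability is established by separate arguments.

In this paper, we show that this machinery can be dropped. We treat the coefficients of the guide's log-density as free variables. The integrals that matter are then differences of convex functions of these variables, so their finiteness at each point already controls their local behaviour. The guide's own parameter enters only at the end, through the chain rule.

Our contributions are as follows.

- We give a short, self-contained proof of the theorem of Lee et al. under their hypotheses. Its one analytic step is Lemma 4.3, which uses only the linearity and monotonicity of the integral and the continuity of convex functions.
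- We show that the objective is as smooth as the guide's means and standard deviations, and that the same proof covers other exponential families.
- We show that the *joint* continuous differentiability asserted in their Theorem 5.1 is false under the coordinatewise hypotheses stated there. We prove the coordinatewise conclusion, and obtain the joint conclusion from the joint hypothesis.

All proofs appear in full in the Appendix.

## 2 The Argument by Example

Write $\mathcal N(x;\mu,\sigma)$ for the normal density with mean $\mu$ and standard deviation $\sigma$. The opening example of Lee et al. has a model that branches on a sample, and a normal guide:

$$
p(x)=\mathcal N(x;0,5)\cdot\begin{cases}\mathcal N(0;1,1)&\text{if }x>0,\\ \mathcal N(0;-2,1)&\text{otherwise,}\end{cases}
\qquad q_\theta(x)=\mathcal N(x;\theta,1).
$$

We have $q_\theta(x)=\exp(\xi_0+\xi_1x+\xi_2x^2)$ with $\xi=(-\theta^2/2-\log\sqrt{2\pi},\ \theta,\ -1/2)$. Now let $\xi$ range over the whole half-space $\xi_2<0$, ignoring normalisation, and put

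$$
M_w(\xi)=\int w(x)\exp(\xi_0+\xi_1x+\xi_2x^2)\,dx .
$$

Up to a constant, the objective of SVI is

$$
\int q_\theta\log\frac{q_\theta}{p}\,dx=\xi_0M_1(\xi)+\xi_1M_x(\xi)+\xi_2M_{x^2}(\xi)-M_{\log p}(\xi).
$$

So it suffices to differentiate $M_w$ for a fixed weight $w$. The jump of the model sits inside a weight, where it does no harm. Splitting $w$ into positive and negative parts reduces the task to $w\ge0$, and then $M_w$ is convex. A general model-guide pair needs only a longer list of coefficients, with one block for each branch.

## 3 Stochastic Variational Inference

An execution of a program is recorded by a map $r\in\mathbb R^K$, where $K$ is the finite set of strings that name its samples. Let $\mathit{RDB}$ be the disjoint union of the spaces $\mathbb R^K$. Let $\rho$ be the measure that restricts to Lebesgue measure on each of them, with unit mass when $K=\emptyset$. Integrals are taken with respect to $\rho$, and we write $\|r\|=\sum_\alpha|r(\alpha)|$.

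Programs enter only through their densities. A *model* has a density $p:\mathit{RDB}\to[0,\infty)$ and a normalising constant $Z\in(0,\infty)$. A *guide* has a probability density $q_\theta$ for each $\theta\in\mathbb R^d$. Lee et al. write these densities as $\mathit{dens}(C,s_I)$ and $\mathit{dens}(D_\theta,s_I)$. Put

$$
F_\theta=q_\theta\log\frac{q_\theta}{p},\qquad L(\theta)=\int F_\theta,\qquad \mathrm{KL}_\theta=\mathrm{KL}(q_\theta\,\|\,p/Z)=L(\theta)+\log Z,
$$

where $F_\theta=0$ wherever $q_\theta=0$.

We write $\partial_j$ for $\partial/\partial\theta_j$. A function of $\theta$ is *separately $C^1$* if its restriction to every line parallel to a coordinate axis is continuously differentiable. The six requirements are that, for all $\theta$, $j$ and $r$:

- **(R1)** $p(r)=0$ implies $q_\theta(r)=0$;
- **(R2)** $\partial_jq_\theta(r)$ exists;
- **(R3)** $F_\theta$ is integrable;
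- **(R4)** $L$ is separately $C^1$;
- **(R5)** $\partial_j\int F_\theta=\int\partial_jF_\theta$;
- **(R6)** $\partial_j\int q_\theta=\int\partial_jq_\theta$.

In R5 and R6, the existence and finiteness of both sides are part of the requirement.

**Proposition 3.1.** *If R1–R6 hold, then $\mathrm{KL}_\theta$ is finite and separately $C^1$. Moreover, for every $N\ge1$ and independent samples $r_1,\dots,r_N$ from $q_\theta$,*

$$
\partial_j\mathrm{KL}_\theta=\mathbb E\left[\frac1N\sum_{n=1}^N\big(\partial_j\log q_\theta(r_n)\big)\log\frac{q_\theta(r_n)}{p(r_n)}\right].\tag{1}
$$

Equation (1) says that the score estimator is unbiased. Its derivation from the requirements is a standard calculation [Ranganath et al. 2014]. The work lies in establishing the requirements.

## 4 Conditions for Stochastic Variational Inference

### 4.1 Assumption and conditions

We adopt the assumption of Lee et al. [2020, §6.1]. There are finitely many disjoint measurable sets $A_i\subseteq\mathbb R^{K_i}$. Both densities vanish outside $A=\bigcup_iA_i$, and for $r\in A_i$,

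$$
\begin{aligned}
q_\theta(r)&=\prod_{\alpha\in K_i}\mathcal N\big(r(\alpha);\mu_{i\alpha}(\theta),\sigma_{i\alpha}(\theta)\big),\\
p(r)&=\prod_{\alpha\in K_i}\mathcal N\big(r(\alpha);\mu'_{i\alpha}(r),\sigma'_{i\alpha}(r)\big)\prod_{n=1}^{N_i}\mathcal N\big(y_{in};\mu''_{in}(r),\sigma''_{in}(r)\big).
\end{aligned}\tag{2}
$$

The $y_{in}$ are real constants. All means and standard deviations are measurable, and the latter are positive. There are two conditions, one on growth and one on smoothness.

> **(G)** There is a constant $c$ such that, for all $i$ and $r\in A_i$, each factor of $p$ in (2) has a mean $\mu$ and a standard deviation $\sigma$ with
> $$\max\big(|\mu(r)|,\ \sigma(r),\ 1/\sigma(r)\big)\le e^{c(1+\|r\|)}.$$
>
> **(S)** Every $\mu_{i\alpha}$ and every $\sigma_{i\alpha}$ is separately $C^1$.

Lee et al. state (G) using finitely many affine functions of the numbers $|r(\alpha)|$ as exponents. The two forms are equivalent, because $\pm c(1+\|r\|)$ are such functions and, for large $c$, bound all the given ones.

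**Theorem 4.1.** *Assume (2).*

**(a)** *R1 holds and $\mathbb E_{q_\theta}|\log q_\theta|<\infty$. Under (G), also $\mathbb E_{q_\theta}|\log p|<\infty$, and R3 holds.*

**(b)** *Under (G) and (S), all of R1–R6 hold. Hence the score estimator is unbiased.*

**(c)** *Under (G), if all $\mu_{i\alpha}$ and $\sigma_{i\alpha}$ are jointly $C^n$ for some $1\le n\le\infty$, then so is $\mathrm{KL}_\theta$.*

Part (a) contains Theorems 6.1 and 6.3 of Lee et al., and part (b) contains their Theorem 6.7. The proof rests on the next two lemmas.

### 4.2 Natural parameters

Let $T:A\to\mathbb R^m$ list the functions

$$
\mathbf 1_{A_i}(r),\qquad \mathbf 1_{A_i}(r)\,r(\alpha),\qquad \mathbf 1_{A_i}(r)\,r(\alpha)^2
$$

for all $i$ and $\alpha\in K_i$. Let $\eta(\theta)\in\mathbb R^m$ list the corresponding coefficients

$$
-\sum_{\alpha\in K_i}\Big(\frac{\mu_{i\alpha}^2}{2\sigma_{i\alpha}^2}+\log(\sqrt{2\pi}\,\sigma_{i\alpha})\Big),\qquad
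\frac{\mu_{i\alpha}}{\sigma_{i\alpha}^2},\qquad
-\frac1{2\sigma_{i\alpha}^2},\tag{3}
$$

evaluated at $\theta$. Let $\Omega\subseteq\mathbb R^m$ be the set of vectors whose coordinates of the third kind are all negative. It is open and convex, and it contains every $\eta(\theta)$. Expanding the squares in (2) gives

$$
q_\theta=e^{\eta(\theta)\cdot T}\quad\text{on }A.\tag{4}
$$

Call a measurable function $w:A\to\mathbb R$ *tame* if $w\,e^{\xi\cdot T}$ is integrable for every $\xi\in\Omega$. For such $w$, define

$$
M_w(\xi)=\int_A w\,e^{\xi\cdot T}\qquad(\xi\in\Omega).
$$

Tame functions form a vector space, which is closed under taking positive and negative parts.

**Lemma 4.2.** *The constant $1$ is tame. Under (G), so is $\log p$.*

This lemma is the only place where (G) is used. It concerns one $\xi$ at a time and asks for no uniformity.

### 4.3 Differentiation by convexity

The second lemma holds for any measure space $A$, any measurable $T:A\to\mathbb R^m$ and any open convex $\Omega\subseteq\mathbb R^m$.

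**Lemma 4.3.** *If $w$ is tame, then every $wT_k$ is tame, and $M_w$ is jointly $C^1$ on $\Omega$ with $\partial M_w/\partial\xi_k=M_{wT_k}$.*

Write $M_{wT}$ for the vector $(M_{wT_k})_k$. For $w\ge0$, convexity of the exponential gives

$$
h\cdot M_{wT}(\xi)\ \le\ M_w(\xi+h)-M_w(\xi)\ \le\ h\cdot M_{wT}(\xi+h).\tag{5}
$$

Each component of $M_{wT}$ is a difference of finite convex functions, so it is continuous. The two bounds therefore agree to first order in $h$, which identifies the derivative.

### 4.4 Scope of the theorem

The joint hypothesis in part (c) cannot be replaced by (S).

**Example 4.4.** Take a single random variable, with

$$
p(x)=\mathcal N(x;0,1)\,\mathcal N(0;0,1),\qquad q_\theta(x)=\mathcal N(x;\mu(\theta),1),\qquad \mu(\theta)=\frac{\theta_1\theta_2}{\theta_1^2+\theta_2^2},
$$

where $\mu(0,0)=0$. Conditions (G) and (S) hold, so R1–R6 hold too. But $\mathrm{KL}_\theta=\mu(\theta)^2/2$ equals $0$ at the origin and $1/8$ whenever $\theta_1=\theta_2\ne0$. It is therefore not even continuous. Thus "continuously differentiable" in Theorem 5.1 of Lee et al. must be read coordinatewise, as in our Proposition 3.1. ∎

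The hypotheses can also be relaxed. To obtain R1–R6, our proof uses only the following facts:

- $q_\theta$ has the form (4) on $A$ and vanishes elsewhere;
- $\eta$ is separately $C^1$ and takes values in an open convex set $\Omega$;
- $p>0$ on $A$, and both $1$ and $\log p$ are tame.

It therefore applies unchanged to full-covariance normal guides and to other exponential families, including discrete ones, whenever these facts hold.

## 5 Related Work, Conclusion and Limitation

**Related work.** The requirements, the conditions, and the results in Proposition 3.1 and Theorem 4.1(a,b) come from Lee et al. [2020]. We know of no other published proof of their theorem. Later work on gradient estimation for probabilistic programs either keeps a regularity or domination hypothesis [Lee et al. 2023; Lew et al. 2023; Becker et al. 2024], or verifies domination for a different estimator on smoothed programs [Khajwal et al. 2023; Wagner et al. 2024]. Lee et al. [2023] also point out that coordinatewise smoothness behaves badly under composition, a phenomenon close to Example 4.4.

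The ingredients of our proof have their own history. Salimans and Knowles [2013] write a variational family in unnormalised exponential form, with a constant among the statistics, and compute essentially our formula (6) below. They take the exchange of derivative and integral for granted. Le Fay et al. [2025] use the same form.

The statement of Lemma 4.3 is a classical property of exponential families, usually proved by dominating difference quotients [Lehmann and Romano 2005, Theorem 2.7.1]. We prove it directly and more simply, by convexity. Using convexity to differentiate an expectation is familiar in stochastic optimisation [Bertsekas 1973], and (5) is an unnormalised form of the Gibbs–Bogoliubov inequalities. Our contribution is to see that a branching guide is a single exponential family, and that convexity then replaces all the uniform estimates of the original proof.

**Conclusion.** The growth condition on the model serves only to make $\log p$ integrable against each Gaussian on each branch. Once this is known, the differentiability of the objective and both exchanges of derivative and integral follow from Lemma 4.3 and the chain rule.

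**Limitation.** Like the original theorem, ours assumes finitely many branches $A_i$, which do not move with $\theta$. It also needs the guide's log-density to stay in a fixed finite-dimensional space of functions. This excludes most guides that feed one sample through a trainable network to parameterise another. We have not revisited the denotational semantics or the static analyses of Lee et al.

## A Proof of the Proposition in §3

**Proof of Proposition 3.1.** Finiteness and separate continuous differentiability are R3 and R4. Where $q_\theta(r)>0$, R1, R2 and the product rule give

$$
\partial_jF_\theta=\partial_jq_\theta+q_\theta\,(\partial_j\log q_\theta)\log\frac{q_\theta}{p}.
$$

Where $q_\theta(r)=0$, read the last term as $0$. At such $r$, along the $j$-th coordinate line, $q$ has a minimum at $\theta$. Also, $F$ has a local maximum there, since $q\le p$ nearby by R1 and R2. Both derivatives thus vanish whenever they exist, and the identity holds almost everywhere.

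Now integrate. By R5, the left side gives $\partial_j\mathrm{KL}_\theta$. By R6, the first term on the right gives $\partial_j1=0$. This proves (1) for $N=1$, and averaging proves it for all $N$. ∎

## B Proofs of the Lemmas and the Theorem in §4

**Proof of Lemma 4.2.** Let $b\ge0$ and $\xi\in\Omega$. On $A_i$, the function $e^{b\|r\|}e^{\xi\cdot T}$ is at most a constant times

$$
\prod_{\alpha\in K_i}\exp\big(s_\alpha|r(\alpha)|-t_\alpha r(\alpha)^2\big)
$$

for some reals $s_\alpha$ and $t_\alpha>0$. This product is integrable over $\mathbb R^{K_i}$. As there are finitely many $A_i$, every measurable function bounded by a multiple of $e^{b\|r\|}$ is tame. In particular, $1$ is tame.

Assume (G). Enlarge $c$ so that $c\ge1$ and $c\ge|y_{in}|$ for all $i,n$, and put $E=e^{c(1+\|r\|)}$. Each factor $\mathcal N(x;\mu,\sigma)$ of $p(r)$ has $|x|,|\mu|,\sigma,1/\sigma\le E$. Hence

$$
|\log\mathcal N(x;\mu,\sigma)|\le\log\sqrt{2\pi}+|\log\sigma|+\frac{(x-\mu)^2}{2\sigma^2}\le1+E+2E^4 .
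$$

Summing over the factors bounds $|\log p|$ by a multiple of $e^{4c\|r\|}$. ∎

**Proof of Lemma 4.3.** Given $\xi\in\Omega$, choose $\delta>0$ with $\xi\pm\delta e_k\in\Omega$, where $e_k$ is the $k$-th unit vector. Since $\delta|T_k|\le e^{\delta T_k}+e^{-\delta T_k}$, the function $wT_ke^{\xi\cdot T}$ is integrable. So $wT_k$ is tame.

For any tame $u$, we have $M_u=M_{u^+}-M_{u^-}$, and both terms are finite and convex. A finite convex function on an open convex subset of $\mathbb R^m$ is continuous [Rockafellar 1970, Theorem 10.1]. So $M_u$ is continuous, and in particular $M_{wT}$ is.

By linearity, we may assume $w\ge0$. For all real $a$ and $b$,

$$
b\,e^a\le e^{a+b}-e^a\le b\,e^{a+b}.
$$

For $\xi,\xi+h\in\Omega$, take $a=\xi\cdot T$ and $b=h\cdot T$, multiply by $w$, and integrate. This gives (5), that is,

$$
0\le M_w(\xi+h)-M_w(\xi)-h\cdot M_{wT}(\xi)\le h\cdot\big(M_{wT}(\xi+h)-M_{wT}(\xi)\big).
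$$

The right side is $o(|h|)$ because $M_{wT}$ is continuous. So $M_w$ is differentiable, with continuous gradient $M_{wT}$. ∎

**Proof of Theorem 4.1.** Outside $A$, both $q_\theta$ and $F_\theta$ vanish for every $\theta$. On $A$, we have $p>0$. So R1 holds, and we may work on $A$. Put $\ell=\log p$.

*(a)* By Lemmas 4.2 and 4.3, each $T_k$ is tame, and hence so is $\log q_\theta=\eta(\theta)\cdot T$. Under (G), $\ell$ is tame as well. By (4), tame functions are integrable against $q_\theta$. This gives both expectations, and R3.

*(b)* For $\xi\in\Omega$, define

$$
J(\xi)=\int_A(\xi\cdot T-\ell)\,e^{\xi\cdot T}=\sum_l\xi_lM_{T_l}(\xi)-M_\ell(\xi).
$$

By Lemma 4.3 and the product rule, $J$ is jointly $C^1$, and

$$
\frac{\partial J}{\partial\xi_k}=M_{T_k}+\sum_l\xi_lM_{T_lT_k}-M_{\ell T_k}=\int_AT_k\,(1+\xi\cdot T-\ell)\,e^{\xi\cdot T}.\tag{6}
$$

By (4), $L(\theta)=J(\eta(\theta))$ and $\int q_\theta=M_1(\eta(\theta))$. By (S) and (3), $\eta$ is separately $C^1$. This gives R2, with $\partial_jq_\theta=(\partial_j\eta\cdot T)\,q_\theta$. It also gives R4, since $J$ is jointly $C^1$. The chain rule along the $j$-th coordinate line yields

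$$
\begin{aligned}
\partial_jL&=\partial_j\eta\cdot\nabla J(\eta)=\int_A(\partial_jq_\theta)\Big(1+\log\frac{q_\theta}{p}\Big)=\int\partial_jF_\theta,\\
\partial_j\!\int q_\theta&=\partial_j\eta\cdot M_T(\eta)=\int\partial_jq_\theta .
\end{aligned}
$$

These are R5 and R6. Unbiasedness follows by Proposition 3.1.

*(c)* Applying Lemma 4.3 repeatedly shows that $M_w$ is $C^\infty$ for every tame $w$. So $J$ is $C^\infty$. By (3), $\eta$ is $C^n$, and therefore so is $\mathrm{KL}_\theta=J(\eta(\theta))+\log Z$. ∎
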